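# Optimal rates of convergence for nonparametric regression with unbounded data in high dimension

Claude

*Autonomous unpublished manuscript*

**Summary**

We study the $L_2$ error in estimating a bounded Hölder continuous regression function of $d$ independent covariates. In fixed dimension, a moment condition is known to make the tails of the covariates irrelevant for the rate of convergence. We show that in growing dimension the distributions of the covariates decide how severe the curse of dimensionality is.

For arbitrary independent covariates with a bounded moment of some positive order, we determine the logarithm of the necessary sample size up to a factor $\log d$. It is given by the largest variance of a smooth additive function. For unimodal covariates with tail index $\beta$, we determine the minimax error for all sample sizes, up to constants which do not depend on the dimension. Here the logarithm of the necessary sample size is of order $d^{2/(2+\beta)}\log d$. For identically distributed covariates, polynomially many observations suffice if and only if their distribution satisfies a Poincaré inequality. Our estimates do not use the design distribution. Local averaging estimates, in contrast, need exponentially many observations.

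*Key words and phrases:* Regression, curse of dimensionality, heavy tails, minimax rate of convergence, Poincaré inequality.

## 1 Introduction

Suppose that $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ are i.i.d. with values in $\mathbb R^d\times\mathbb R$ and $\mathbf EY^2<\infty$. Write $\mu$ for the distribution of $X=(X^{(1)},\dots,X^{(d)})$ and $m(x)=\mathbf E\{Y|X=x\}$ for the regression function. Every predictor $f$ satisfies
$$\mathbf E|f(X)-Y|^2-\mathbf E|m(X)-Y|^2=\int|f(x)-m(x)|^2\mu(dx).\tag{1}$$
An estimate $m_n$ built from the first $n$ observations is therefore judged by its $L_2$ error with respect to $\mu$.

Rates for this error require restrictions on $(X,Y)$, see Chapter 3 of Györfi et al. (2002). Fix $0<p\le1$ and $L,C,\sigma_0>0$. Let $\mathcal D(\mu)$ consist of the distributions of $(X,Y)$ with $X\sim\mu$ such that, for all $x,z\in\mathbb R^d$,

(A1) $|m(x)|\le L$,

(A2) $|m(x)-m(z)|\le C\|x-z\|^p$,

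(A3) $\mathrm{Var}\{Y|X=x\}\le\sigma_0^2$.

The minimax error and the sample size necessary for accuracy $\varepsilon$ are
$$R_n(\mu)=\inf_{m_n}\sup_{(X,Y)\in\mathcal D(\mu)}\mathbf E\int|m_n-m|^2d\mu,\qquad n(\varepsilon,\mu)=\inf\{n\ge 1:R_n(\mu)\le\varepsilon\}.$$

Stone (1982) identified $n^{-2p/(2p+d)}$ as the optimal rate for regular designs on a cube. In answer to his Question 1, Kohler, Krzyżak and Walk (2009) proved that a kernel estimate with a bandwidth growing in $\|x\|$ keeps this rate for unbounded $X$, provided $\mathbf E\|X\|^\beta<\infty$ for some $\beta>2p$. They also showed that $\beta<2p$ is not enough. Partitioning and nearest neighbor estimates are treated in Kohler, Krzyżak and Walk (2006).

Above the threshold, bounded, Gaussian and heavy-tailed data thus look alike. However, the constants in these results depend on $d$, and the rate becomes small only when $n$ is exponential in $d$. They do not tell how many observations are needed, or what unboundedness costs, when there are many covariates.

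The closest result on this question is due to Bizeul and Klartag (2025). For Lipschitz functions, not necessarily bounded, and for Gaussian or uniform designs, they showed that the minimax error is of order $\log d/\log n$ when $d^5\le n\le e^{c\sqrt d\log d}$. They also gave lower bounds for isotropic log-concave designs. Their upper bounds rest on polynomial approximation, which is not available under moment conditions. Liu (2026) obtained sharp rates for Lipschitz maps of infinitely many independent covariates with known distributions and polynomially decreasing variances.

In this paper we treat general independent covariates, which may be heavy-tailed, discrete or differently distributed. We show that one quantity, defined through functions of a single variable, determines $\log n(\varepsilon,\mu)$ up to a factor $\log d$. For unimodal designs with polynomial tails we obtain the exact order of $R_n(\mu)$ jointly in $n$ and $d$. For instance, for independent Student variables with $\beta$ degrees of freedom and any small fixed $\varepsilon$,
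$$\log n(\varepsilon,\mu)\asymp d^{2/(2+\beta)}\log d\qquad(d\to\infty).\tag{2}$$
So every additional moment lowers the necessary sample size, and no finite number of moments makes it polynomial. Finally we characterize the distributions for which it is polynomial.

Several tools are borrowed.

- The form of the estimate is that of Forster and Warmuth (2002), see also Mourtada, Vaškevičius and Zhivotovskiy (2021).
- The upper bounds use the orthogonal decomposition of Efron and Stein (1981), the sparse grids of Smolyak (1963) and the truncation method of Maz'ya (1985).
- Inequality (7) below is a variant of the weak Poincaré inequality of Röckner and Wang (2001). Barthe, Cattiaux and Roberto (2005) applied such inequalities to concentration for heavy-tailed products.
- Lower bounds from random functions which are modified to be Lipschitz occur in Bizeul and Klartag (2025) and Liu (2026). Our random partition is the correlated sampling of Kleinberg and Tardos (2002) and Holenstein (2009).
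- Theorem 4 is a statistical counterpart of the equivalence between dimension-free concentration and the Poincaré inequality in Gozlan, Roberto and Samson (2015).

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L_2$ norm with respect to the design, and $\nu^d$ for the $d$-fold product of $\nu$. The positive constants $c_1,c_2,\dots$ depend at most on $p,C,L,\sigma_0$ and on the tail parameters $\beta,M$ below. *They never depend on $n$, $d$ or $\mu$.* We fix a smooth, odd, nondecreasing function $\chi$ with $\chi=0$ on $[0,1/2]$ and $\chi=1$ on $[1,\infty)$, and set $b=\|\chi'\|_\infty+\|\chi''\|_\infty\ge2$.

Section 2 contains the results, and Sections 3 to 6 contain the proofs.

## 2 Main results

Let $\mathcal F$ be a finite-dimensional linear space of bounded measurable functions on $\mathbb R^d$. For $x\in\mathbb R^d$ let $H(x)$ be the matrix of the orthogonal projection of $\mathbb R^{n+1}$ onto $\{(f(X_1),\dots,f(X_n),f(x)):f\in\mathcal F\}$. We use the modified least squares estimate
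$$m_n(x)=\bigl(1-H_{n+1,n+1}(x)\bigr)\sum_{i=1}^nH_{n+1,i}(x)\,Y_i.\tag{3}$$
Our spaces $\mathcal F$ will be spanned by indicator functions of boxes.

From now on $X^{(1)},\dots,X^{(d)}$ are independent. The upper bounds use the condition

(A4) for some $\beta>0$ and $M\ge1$, $\ \mathbf P\{|X^{(j)}|\ge t\}\le Mt^{-\beta}$ for all $t>0$ and all $j$.

It holds in particular if $\mathbf E|X^{(j)}|^\beta\le M$ for all $j$.

**Definition 1** *For $a>0$ let*
$$V_\mu(a)=\sup\ \mathrm{Var}\Bigl\{\sum_{j=1}^d\phi_j(X^{(j)})\Bigr\},$$
*where the supremum is over all differentiable $\phi_1,\dots,\phi_d:\mathbb R\to[-1,1]$ such that each $\phi_j'$ is Lipschitz with constant $a^{-2}$ and $\sum_j\mathbf E\,\phi_j'(X^{(j)})^2\le a^{-2}$.*

**Theorem 1** *Assume (A4) and let $0<a\le1$. There is a space $\mathcal F$, depending only on $n,d,a,p,\beta$ and $M$, such that for*
$$\log n\ge c_1\bigl(V_\mu(a)+\log(2/a)\bigr)\log(2d/a)$$
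*the estimate (3) satisfies*
$$\sup_{(X,Y)\in\mathcal D(\mu)}\mathbf E\int|m_n-m|^2d\mu\le c_2\,a^{2p}.$$
*The constant $c_2$ depends only on $C$, $L$ and $\sigma_0$.*

The same quantity gives a lower bound, even if $\mu$ is known.

**Theorem 2** *For every product measure $\mu$, every $n$ and every $0<a\le1$,*
$$R_n(\mu)\ge c_3\min\Bigl\{a^{2p},\ \frac{\exp(c_4V_\mu(a))}{n}\Bigr\}.$$

Multiplying the $\phi_j$ by $a^2$ shows that $V_\mu(a)\le a^{-4}V_\mu(1)$. Hence under (A4), for every $\varepsilon<c_3$,
$$c_4V_\mu(1)\ \le\ \log n(\varepsilon,\mu)\ \le\ c(\varepsilon)\bigl(1+V_\mu(1)\bigr)\log(2d),\tag{4}$$
where $c(\varepsilon)$ does not depend on $d$ or $\mu$. Thus additive functions detect the difficulty of the whole class, although $m$ has no additive structure.

For polynomial tails we can remove the logarithmic gap. For $n\ge2$ let $k=k(n,d)\in(0,d]$ solve
$$k\log(ed/k)=\min\{\log n,\,d\},$$
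and set
$$\psi_{n,d}=\min\Bigl\{1,\ \frac{d^{2/\beta}}{k^{1+2/\beta}}\Bigr\}^{p}\cdot n^{-2p/(2p+d)}.$$
A density is called unimodal if it is nondecreasing to the left of some point and nonincreasing to its right.

**Theorem 3** *Let $n\ge2$.*

*(a) Assume that the $X^{(j)}$ have unimodal densities, that (A4) holds and that $d>2p/\beta$. There is a space $\mathcal F$, depending only on $n,d,p,\beta$ and $M$, for which the estimate (3) satisfies*
$$\sup_{(X,Y)\in\mathcal D(\mu)}\mathbf E\int|m_n-m|^2d\mu\le c_5\,\psi_{n,d}.$$

*(b) If $\nu$ has a density between $M^{-1}(1+|x|)^{-1-\beta}$ and $M(1+|x|)^{-1-\beta}$, then*
$$R_n(\nu^d)\ge c_6\,\psi_{n,d}.$$

If $\beta>2p$, part (a) applies in every dimension. Both parts apply to Student's distribution, and the error then passes through three phases.

1. It stays of order one until $\log n$ is of order $d^{2/(2+\beta)}\log d$.
2. From there on, while $\log n\le d^{1-\delta}$ for a fixed $\delta>0$, it is of order $\bigl(d^{2/\beta}(\log d/\log n)^{1+2/\beta}\bigr)^p$. This gives (2).
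3. For $n\ge e^d$ it is of order $d^{-p}n^{-2p/(2p+d)}$. This is Stone's rate together with the order of its constant.

Next, let $C_P(\nu)\in[0,\infty]$ be the Poincaré constant of a distribution $\nu$ on $\mathbb R$. It is the least constant such that $\mathrm{Var}_\nu(u)\le C_P(\nu)\int u'^2d\nu$ for all bounded $u$ with a bounded continuous derivative, and it is infinite if there is no such constant.

**Theorem 4** *There are $\varepsilon_0,c_7,c_8>0$, depending only on $p,C,L,\sigma_0$, such that for every distribution $\nu$ on $\mathbb R$ and every $0<\varepsilon\le\varepsilon_0$,*
$$c_7\frac{C_P(\nu)}{\varepsilon^{1/p}}-1\le\liminf_{d\to\infty}\frac{\log n(\varepsilon,\nu^d)}{\log d}\le\limsup_{d\to\infty}\frac{\log n(\varepsilon,\nu^d)}{\log d}\le c_8\Bigl(\frac{C_P(\nu)}{\varepsilon^{1/p}}+\log\frac1\varepsilon\Bigr).$$
*In particular, $n(\varepsilon,\nu^d)$ is bounded by a polynomial in $d$ if and only if $C_P(\nu)<\infty$.*

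A Poincaré inequality forces exponentially decreasing tails (Gromov and Milman (1983)). So even the existence of all moments, as for the lognormal distribution, does not give a polynomial sample size.

The classical estimates cannot attain these bounds. Call $m_n(x)=\sum_iW_{n,i}(x)Y_i$ a local averaging estimate if its weights are nonnegative, have sum at most one, and depend only on $x,X_1,\dots,X_n$. This covers kernel, partitioning and nearest neighbor estimates whose parameters are chosen without the responses.

**Theorem 5** *If $\nu$ is not a point mass, there is $c>0$, depending only on $\nu,C,L$, such that every local averaging estimate satisfies*
$$\sup_{(X,Y)\in\mathcal D(\nu^d)}\mathbf E\int|m_n-m|^2d\nu^d\ge c\,(1-ne^{-cd}).$$

**Remark 1.** Both sides of (4) occur, so the gap cannot be closed in terms of $V_\mu(1)$ alone. For random signs, the choice $\phi_j=\chi/b$ gives $V_\mu(1)\asymp d$, and $n(\varepsilon,\mu)=O(2^d/\varepsilon)$ by Lemma 1 below. For standard normal covariates $V_\mu(1)\le1$, and $\log n(\varepsilon,\mu)\asymp\log d$ for small $\varepsilon$ by Theorem 4.

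**Remark 2.** A zero of the density acts like a heavy tail. Let $\nu$ have a density proportional to $|x|^\gamma$ on $[-1,1]$, where $\gamma>1$. Then
$$V_{\nu^d}(1)\asymp d^{(\gamma-1)/(\gamma+3)}.$$
To see this, put $w=d^{-1/(\gamma+3)}/2$. A small multiple of $w^2\chi(x/w)$ gives the lower bound. For the upper bound, use the Cauchy–Schwarz inequality on $w\le|x|\le1$, and $|\phi'|\le w^{-1}\int_w^{2w}|\phi'|+3w$ on $[-w,w]$. This yields $\mathrm{Var}_\nu(\phi)=O(w^4+w^{1-\gamma}\int\phi'^2d\nu)$.

**Remark 3.** We do not treat general dependence, but some is covered at once. Let $T$ be a bijection of $\mathbb R^d$ such that $T$ and $T^{-1}$ are Lipschitz with constants independent of $d$. Replacing $m$ by $m\circ T$ only changes $C$. So the bounds on $R_n$ carry over to the design $T(X)$, with an estimate which uses $T$. An example is a stable autoregression with heavy-tailed innovations.

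## 3 Proof of Theorem 1

The first lemma is due to Forster and Warmuth (2002). We include the short argument.

**Lemma 1** *Under (A1) and (A3) the estimate (3) satisfies*
$$\mathbf E\int|m_n-m|^2d\mu\le\inf_{f\in\mathcal F}\|f-m\|_2^2+\frac{4(L^2+\sigma_0^2)\dim\mathcal F}{n+1}.$$

**Proof.** Let $H=H(X_{n+1})$, $r_i=Y_i-\sum_{l=1}^{n+1}H_{il}Y_l$ and $\hat Y_i=(1-H_{ii})\sum_{l\ne i}H_{il}Y_l$. Then
$$Y_i-\hat Y_i=H_{ii}(2-H_{ii})Y_i+(1-H_{ii})r_i.$$
Since $0\le H_{ii}\le1$, convexity gives $(Y_i-\hat Y_i)^2\le4H_{ii}Y_i^2+r_i^2$. We also have $\sum_iH_{ii}\le\dim\mathcal F$ and $\sum_ir_i^2\le\sum_i(Y_i-f(X_i))^2$ for $f\in\mathcal F$. The $n+1$ variables $Y_i-\hat Y_i$ are identically distributed, and $\hat Y_{n+1}=m_n(X_{n+1})$. Average over $i$, use $\mathbf E\{Y^2|X\}\le L^2+\sigma_0^2$, and apply (1). $\square$

**Lemma 2** *Assume (A1) and (A2), let $a>0$ and put $A=Ca^p$. There is a differentiable $F:\mathbb R^d\to[-L,L]$ such that $|F-m|\le2A$, $\|\nabla F\|\le A/a$, and $\nabla F$ is Lipschitz with constant $A/a^2$.*

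**Proof.** Put $\Lambda=A/a$ and $G(x)=\inf_z\{m(z)+\Lambda\|x-z\|\}$. This function is $\Lambda$-Lipschitz and bounded by $L$. Since $Ct^p\le A+\Lambda t$ for $t\ge0$, we have $m-A\le G\le m$. By the theorem of Lasry and Lions (1986), for $s>0$ the function
$$F(x)=\sup_z\inf_y\Bigl\{G(y)+\frac{\|y-z\|^2}{4s}-\frac{\|z-x\|^2}{2s}\Bigr\}$$
is $\Lambda$-Lipschitz and differentiable, and its gradient is $(1/s)$-Lipschitz. The choices $y=x$ and $z=x$ show that $\max\{-L,G-s\Lambda^2\}\le F\le G$. Take $s=a^2/A$. $\square$

Put $V=V_\mu(a)$, $\xi_j=X^{(j)}/a$ and $f(y)=F(ay)/A$. Then $|f|\le L/A$, $\|\nabla f\|\le1$, and $\nabla f$ is 1-Lipschitz. Let $\Phi$ be the set of functions $\mathbb R\to[-1,1]$ with a 1-Lipschitz derivative. After rescaling, $V$ is the supremum of $\sum_j\mathrm{Var}\,\phi_j(\xi_j)$ over $\phi_j\in\Phi$ with $\sum_j\mathbf E\phi_j'(\xi_j)^2\le1$. Set
$$K=\bigl\lceil32b^2(V+1)+4\log(1/a)\bigr\rceil.\tag{5}$$
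In the first three steps we construct a function $m^*$, which is a sum of square integrable functions of at most $8K$ variables each, such that
$$\|m-m^*\|_2\le(4C+2L)\,a^p.\tag{6}$$

*Step 1: an inequality for each coordinate.* Let $\kappa_j\ge0$ be the least number such that
$$\mathrm{Var}\,\phi(\xi_j)\le(V+1)\,\mathbf E\phi'(\xi_j)^2+\kappa_j\qquad(\phi\in\Phi).\tag{7}$$
We claim that $\sum_j\kappa_j\le V$. Otherwise there are $\phi_j\in\Phi$ whose variances $v_j$ satisfy $v_j\ge(V+1)\mathbf E\phi_j'(\xi_j)^2$ and $\sum_jv_j>V$. Let $i$ be the first index with $v_1+\dots+v_i>V$. Since $v_i\le1$, this sum is at most $V+1$. Hence $\sum_{j\le i}\mathbf E\phi_j'(\xi_j)^2\le1$, which contradicts the definition of $V$.

*Step 2: unbounded functions of one variable.* Put $\tau_j=4b^2\kappa_j$ and
$$G_j=\{y:\ \mathbf P\{\xi_j\ge y\}\ge\tau_j\ \text{ and }\ \mathbf P\{\xi_j\le y\}\ge\tau_j\}.$$
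Then $\pi_j=\mathbf P\{\xi_j\notin G_j\}\le2\tau_j$, so $\sum_j\pi_j\le8b^2V\le K/4$. Let $q_j$ be a median of $\xi_j$. We show that whenever $|u'|\le1$ and $u'$ is 1-Lipschitz,
$$\mathbf E\bigl\{(u(\xi_j)-u(q_j))^21_{G_j}(\xi_j)\bigr\}\le21b^2\bigl((V+1)\mathbf Eu'(\xi_j)^2+\kappa_j\bigr).\tag{8}$$

We omit the index $j$ and the argument $\xi_j$. The function $w(y)=\int_q^y|u'|$ is nondecreasing, and $|u-u(q)|\le|w|$. Let $\chi_0=\tanh$ and $\chi_l(s)=\chi(2^{-l}s)$ for $l\ge1$. Each $\chi_l(w)/b$ belongs to $\Phi$ and has median zero. Its second moment is therefore at most twice its variance, and (7) gives
$$\mathbf E\chi_l(w)^2\le2(V+1)\,\mathbf E\{\chi_l'(w)^2u'^2\}+\tau/2.\tag{9}$$
For $l\ge1$ put $e_l=\mathbf E\{u'^21_{\{2^{l-1}<|w|<2^l\}}\}$. Then (9) implies
$$\mathbf P\{|w|\ge2^l\}\le2b^2(V+1)4^{-l}e_l+\tau/2.$$
If the set $\{|w|\ge2^l\}$ meets $G$, then it contains a closed half-line with endpoint in $G$, so its probability is at least $\tau$. The term $\tau/2$ can then be absorbed in the left-hand side. In all cases,
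$$4^l\,\mathbf P\{|w|\ge2^l,\ \xi\in G\}\le4b^2(V+1)e_l.$$
Since $|s|\le3|\tanh s|$ for $|s|\le2$,
$$\mathbf E\{w^21_G\}\le9\,\mathbf E\chi_0(w)^2+\sum_{l\ge1}4^{l+1}\mathbf P\{|w|\ge2^l,\ \xi\in G\}\le(18+16b^2)(V+1)\mathbf Eu'^2+18b^2\kappa.$$
This proves (8).

*Step 3: reduction to few variables.* On the square integrable functions of $\xi_j$ consider three orthogonal projections:

- $Q_j$, onto the multiples of $1_{G_j}$;
- $D_j$, onto the functions of mean zero which vanish outside $G_j$;
- $B_j$, onto the functions which vanish on $G_j$.

Their sum is the identity $I$. Let them act on the $j$-th variable of functions of $(\xi_1,\dots,\xi_d)$. By independence they are commuting orthogonal projections. Applying (8) to the sections of $f$ gives
$$\sum_j\|D_jf\|_2^2\le21b^2\bigl((V+1)\mathbf E\|\nabla f\|^2+V\bigr)\le2K.$$
The operator $\sum_jB_j$ is multiplication by the number of $j$ with $\xi_j\notin G_j$. This number exceeds $K$ with probability at most $\exp(-K+(e-1)\sum_j\pi_j)\le e^{-K/2}$. Let $g$ be the projection of $f$ onto the sum of the joint eigenspaces on which $\sum_jD_j\le K$ and $\sum_jB_j\le K$. Then
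$$\|f-g\|_2^2\le\frac1K\sum_j\|D_jf\|_2^2+\frac{L^2}{A^2}e^{-K/2}\le2+\frac{L^2}{A^2}e^{-K/2}.\tag{10}$$

Let $P_j$ denote integration over $\xi_j$. The projections $\prod_{j\in S}(I-P_j)\prod_{j\notin S}P_j$, for $S\subseteq\{1,\dots,d\}$, split $g$ into orthogonal components $g_S$. The component $g_S$ depends only on the variables in $S$. Put $g^*=\sum_{|S|\le8K}g_S$.

Because $\mathrm{Var}\,1_{G_j}(\xi_j)=\pi_j\|1_{G_j}\|_2^2$, every function $u$ of $\xi_j$ satisfies
$$\|(I-P_j)u\|_2^2\le2\|(I-Q_j)u\|_2^2+2\pi_j\|u\|_2^2.$$
In the order of quadratic forms, this gives
$$0\le I+(I-P_j)\le(1+2\pi_j)\bigl(I+2(D_j+B_j)\bigr).$$
Tensor products of nonnegative operators preserve this order. Since $g$ lies in eigenspaces on which $\sum_j(D_j+B_j)\le2K$, we obtain
$$2^{8K}\|g-g^*\|_2^2\le\sum_S2^{|S|}\|g_S\|_2^2\le e^{K/2}\,3^{2K}\|g\|_2^2.$$
Thus $\|g-g^*\|_2\le(L/A)e^{-K/4}$. By (5), $e^{-K/4}\le a\le a^p$. Together with (10) and Lemma 2, this proves (6) for $m^*(x)=Ag^*(x/a)$.

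*Step 4: discretization.* Let $T=(Md\,a^{-2p})^{1/\beta}$. Divide $[-T,T]$ into $\lceil 2T\sqrt d/a\rceil$ equal intervals, and add the complement of $[-T,T]$ as one more cell. This gives $J\le4T\sqrt d/a$ cells. Let $\mathcal F_r$ be spanned by the indicators of the sets
$$\{x:\ x_{j_1}\in I_1,\dots,x_{j_r}\in I_r\},$$
where $I_1,\dots,I_r$ are cells and the indices may repeat. Then $\dim\mathcal F_r\le(dJ)^r$.

Let $\Pi$ be the conditional expectation given the cells of all $d$ coordinates. By (A1), (A2) and (A4),
$$\|m-\Pi m\|_2^2\le C^2a^{2p}+4L^2dMT^{-\beta}=(C^2+4L^2)a^{2p}.$$
By independence, $\Pi m^*\in\mathcal F_{8K}$. Since $\Pi$ is a contraction, (6) gives $\|m-\Pi m^*\|_2\le(5C+4L)a^p$.

Take $\mathcal F=\mathcal F_r$ with the largest $r$ such that $(dJ)^r\le na^{2p}$. If
$$n\ge a^{-2p}(dJ)^{8K},\tag{11}$$
then $r\ge8K$, and Lemma 1 bounds the error by $\bigl((5C+4L)^2+4L^2+4\sigma_0^2\bigr)a^{2p}$. For $c_1$ sufficiently large, the assumption of the theorem implies (11). $\square$

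## 4 Proof of Theorem 2

Our minimax lower bounds all come from the next lemma. Put $\eta=2^{-12}$ and
$$\mathrm{osc}_aW(x)=\sup_{\|z-x\|<a}|W(z)-W(x)|.$$

**Lemma 3** *Let $w:\mathbb R^d\to\mathbb R^D$ be measurable with $\|w(x)\|=1$ for all $x$. Let $W(x)=\langle g,w(x)\rangle$, where $g$ is standard normal in $\mathbb R^D$ and independent of $X$. Let $\lambda_1,\dots,\lambda_D$ be the eigenvalues of $\mathbf E\{w(X)w(X)^T\}$. If $0<a\le1$ and $N>0$ satisfy*
$$\sum_{i:\lambda_i\le1/N}\lambda_i\ge\frac12\qquad\text{and}\qquad\mathbf E\min\{1,\mathrm{osc}_aW(X)\}\le\eta,$$
*then $R_n(\mu)\ge c_9\min\{a^{2p},N/n\}$, where $c_9$ depends only on $C,L,\sigma_0$.*

**Proof.** Let $\bar W$ be $W$ truncated to $[-4,4]$, and put
$$\tilde W(x)=\inf_z\{\bar W(z)+8a^{-p}\|x-z\|^p\}.$$
Then $|\tilde W|\le4$, $|\tilde W(x)-\tilde W(z)|\le8a^{-p}\|x-z\|^p$ and $0\le\bar W-\tilde W\le\min\{8,\mathrm{osc}_aW\}$. Moreover $|W-\bar W|\le W^2/16$, and $W(x)$ is standard normal. Hence
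$$\bigl(\mathbf E\|W-\tilde W\|_2^2\bigr)^{1/2}\le\frac{\sqrt3}{16}+\sqrt{64\eta}\le\frac14.\tag{12}$$

Set $\delta=\min\{L/4,\ Ca^p/8,\ \sigma_0\sqrt{N/n}/8\}$ and $m=\delta\tilde W$, and add independent normal errors of variance $\sigma_0^2$. For every $g$ the resulting distribution belongs to $\mathcal D(\mu)$. The mutual information between $g$ and the data is at most the average Kullback–Leibler divergence from the model with $m=0$. This is at most $8n\delta^2/\sigma_0^2\le N/8$.

After a rotation of $\mathbb R^D$, the components $w_i$ are orthogonal in $L_2(\mu)$ and $\|w_i\|_2^2=\lambda_i$. Let $I_i$ be the mutual information between $g_i$ and the data. Since the $g_i$ are independent, $\sum_iI_i\le N/8$. By the Gaussian rate distortion bound (Cover and Thomas (2006), Theorem 10.3.2), every estimate of $g_i$ has mean squared error at least $e^{-2I_i}\ge1-2I_i$. Projecting an arbitrary estimate $m_n/\delta$ onto the $w_i$, we get
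$$\mathbf E\|m_n/\delta-W\|_2^2\ge\sum_{i:\lambda_i\le1/N}\lambda_i(1-2I_i)\ge\frac12-\frac14=\frac14.$$
With (12) this gives $\mathbf E\|m_n-m\|_2^2\ge\delta^2/16$. $\square$

We apply the lemma to a partition of $\mathbb R^d$ whose cells have small probability, while most points are far from the boundary of their cell.

Write $V=V_\mu(a)$, and choose $\phi_j$ as in Definition 1 with $\sum_j\mathrm{Var}\,\phi_j(X^{(j)})\ge V/2$. Let $\theta=\eta/18$ and define probabilities
$$q_x(u)=\prod_{j=1}^d\frac{1+\theta u_j\phi_j(x_j)}2\qquad(u\in\{-1,1\}^d).$$
For $\|z-x\|<a$, Taylor's formula and the Cauchy–Schwarz inequality give
$$\Bigl|\log\frac{q_z(u)}{q_x(u)}\Bigr|\le2\theta\sum_j|\phi_j(z_j)-\phi_j(x_j)|\le\Delta(x):=2\theta a\Bigl(\sum_j\phi_j'(x_j)^2\Bigr)^{1/2}+\theta.$$
By Definition 1, $\mathbf E\Delta(X)\le3\theta$.

Let $(U_i,T_i)$, $i\ge1$, be independent and uniform on $\{-1,1\}^d\times[0,1]$. Put
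$$i(x)=\min\{i:T_i\le q_x(U_i)\},\qquad A_i=\{x:i(x)=i\}.$$
Since $q_x(u)\ge4^{-d}$, almost surely only finitely many $A_i$ are nonempty, and they cover $\mathbb R^d$.

Call $x$ stable if $i(z)=i(x)$ whenever $\|z-x\|<a$. This is the case if the first $i$ with $T_i\le e^{\Delta(x)}q_x(U_i)$ also satisfies $T_i\le e^{-\Delta(x)}q_x(U_i)$. That event has probability at least $e^{-2\Delta(x)}$. So the set of unstable points has expected $\mu$-measure at most $6\theta$.

In the same way,
$$\mathbf P\{i(x)=i(z)\}=\frac{\sum_u\min\{q_x(u),q_z(u)\}}{\sum_u\max\{q_x(u),q_z(u)\}}\le\sum_u\sqrt{q_x(u)q_z(u)}.$$
We integrate over $x$ and $z$ and use the independence of the coordinates. The functions $y\mapsto\sqrt{(1\pm\theta y)/2}$ have derivatives of modulus at least $\theta/4$ on $[-1,1]$. Therefore
$$\mathbf E\sum_i\mu(A_i)^2\le\prod_{j=1}^d\Bigl(1-\sum_{s=\pm1}\mathrm{Var}\sqrt{\tfrac12\bigl(1+\theta s\phi_j(X^{(j)})\bigr)}\Bigr)\le e^{-\theta^2V/16}.$$

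By Markov's inequality there is a realization in which the unstable points have measure at most $18\theta=\eta$ and $\sum_i\mu(A_i)^2\le3e^{-\theta^2V/16}$. Fix it and take $w=(1_{A_i})_i$. Then $\lambda_i=\mu(A_i)$, and $\mathrm{osc}_aW=0$ at stable points. For $N=e^{\theta^2V/16}/6$ we have
$$\sum_{i:\lambda_i>1/N}\lambda_i\le N\sum_i\lambda_i^2\le\frac12.$$
Lemma 3 gives the assertion. $\square$

## 5 Proof of Theorem 3

Put $h_n=n^{-1/(2p+d)}$ and $\ell(s)=s\log(ed/s)$. The function $\ell$ is increasing on $(0,d]$, and
$$\ell(\theta s)\le\theta\log(e/\theta)\,\ell(s)\qquad(0<\theta\le1,\ 0<s\le d).\tag{13}$$

### Proof of part (a)

Let $Q$ be a half-open cube of side $h$ and let $r\in\{1,\dots,d\}$. For integers $l_j\ge0$ with $l_1+\dots+l_d\le r$, divide the $j$-th side of $Q$ into $2^{l_j}$ equal intervals. Let $\mathcal F(Q,r)$ be spanned by the indicators of all boxes obtained in this way. Then
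$$\dim\mathcal F(Q,r)\le2^r\binom{d+r}r\le\min\{e^{3\ell(r)},8^d\}.$$

**Lemma 4** *If the $X^{(j)}$ have unimodal densities, then under (A1) and (A2)*
$$\inf_{f\in\mathcal F(Q,r)}\int_Q|f-m|^2d\mu\le16C^2(h^2/r)^p\mu(Q).$$

**Proof.** Let $\varphi$ be a unimodal density on an interval of length $t$, with mode $x_0$ in its closure. We have $\varphi(x)\le\varphi(y)$ for $y$ strictly between $x_0$ and $x$. Hence
$$\int(u(x)-u(x_0))^2\varphi(x)\,dx\le t\int\Bigl|\int_{x_0}^xu'(y)^2dy\Bigr|\varphi(x)\,dx\le t^2\int u'^2\varphi.\tag{14}$$

Assume $\mu(Q)>0$ and take norms with respect to the product measure $\mu(\cdot|Q)$. Let $F$ be given by Lemma 2 with $a=h/\sqrt r$. Let $E_{j,l}$ average the $j$-th variable over the $2^l$ equal intervals, and put $E_{j,-1}=0$. Restrictions of unimodal densities to intervals are unimodal, so (14) gives
$$\|(I-E_{j,l})F\|_2^2\le4^{-l}h^2\|\partial_jF\|_2^2.$$
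The function $F$ is the orthogonal sum of the components $F_{\mathbf l}=\prod_j(E_{j,l_j}-E_{j,l_j-1})F$. Those with $|\mathbf l|=\sum_jl_j\le r$ belong to $\mathcal F(Q,r)$. For the others,
$$\sum_{|\mathbf l|>r}\|F_{\mathbf l}\|_2^2\le\frac1r\sum_{\mathbf l}|\mathbf l|\,\|F_{\mathbf l}\|_2^2=\frac1r\sum_{j=1}^d\sum_{l\ge0}\|(I-E_{j,l})F\|_2^2\le\frac{4h^2}{3r}\cdot\frac{A^2}{a^2}=\frac43A^2.$$
Since $|F-m|\le2A$, the distance from $m$ to $\mathcal F(Q,r)$ is at most $4A$. $\square$

*First bound.* We show that for all $n$ one can achieve an error of at most
$$c_{10}\min\{1,\ d^{2/\beta}k^{-1-2/\beta}\}^p.\tag{15}$$
Let $\theta\le1/2$ be a small constant, chosen below. If the minimum equals one, or if $k<1/\theta$, then $\mathcal F=\{0\}$ suffices, because $d^{2/\beta}k^{-1-2/\beta}\ge1/k$.

Otherwise put $r=\lfloor\theta k\rfloor\ge\theta k/2$, $\rho=r/d$ and $h=\rho^{-1/\beta}\ge1$. Let $Z\in\mathbb Z^d$ be the index of the cube $Q_z=h(z+[-\frac12,\frac12)^d)$ which contains $X$. By (A4), $\mathbf P\{|Z_j|\ge i\}\le2^\beta M\rho\,i^{-\beta}$ for $i\ge1$. Define
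$$\omega(z)=\prod_{j:z_j\ne0}\frac{\rho}{z_j^2},\qquad s=\frac{\min\{1,\beta/4\}}{\log(e/\rho)}.$$
Then $\sum_z\omega(z)\le(1+4\rho)^d\le e^{4r}$. Since $\rho^{-s}\le e$ and $2s\le\beta/2$,
$$\mathbf E\,\omega(Z)^{-s}\le\prod_j\bigl(1+e\,\mathbf E|Z_j|^{\beta/2}\bigr)\le(1+c_{11}\rho)^d\le e^{c_{11}r}.$$
Keep the cubes with $\omega(z)^{-s}\le e^{(c_{11}+1)r}$. The remaining cubes have total probability at most $e^{-r}$. The number of kept cubes is at most $e^{4r+(c_{11}+1)r/s}\le e^{c_{12}\ell(r)}$.

Let $\mathcal F$ be the sum of the spaces $\mathcal F(Q_z,r)$ over the kept cubes. By (13) and $\ell(k)\le\log n$, we can choose $\theta$ such that $\dim\mathcal F\le e^{(c_{12}+3)\ell(r)}\le\sqrt n$. Lemmas 1 and 4 then bound the error by
$$16C^2(h^2/r)^p+L^2e^{-r}+4(L^2+\sigma_0^2)n^{-1/2}.$$
Here $n^{-1/2}\le e^{-k/2}\le e^{-r}\le1/r\le(h^2/r)^p$, and $h^2/r=d^{2/\beta}r^{-1-2/\beta}$. This proves (15). It gives part (a) whenever $h_n$ is bounded below by a constant.

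*Second bound.* Since $\psi_{n,d}\ge d^{-p}h_n^{2p}$, it remains to achieve an error of order $d^{-p}h_n^{2p}$ when $h_n$ is below a small constant. As in Kohler, Krzyżak and Walk (2009), we use a resolution which becomes coarser in the tails.

Let $d_0\le d$ be the least integer greater than $2p/\beta$, and fix $\gamma>1$ with $2p\gamma/d_0<\beta$. Now let $Q_z=z+[-\frac12,\frac12)^d$, let $Z$ be the index of the cube containing $X$, and set
$$h(z)=c_{13}h_n\prod_{j=1}^d(1+|z_j|)^{\gamma/d},\qquad c_{13}=32\sum_{i\in\mathbb Z}(1+|i|)^{-\gamma}.$$
If $h(z)\le1$, divide $Q_z$ into $\lceil1/h(z)\rceil^d$ equal cubes $Q$. Let $\mathcal F$ be the sum of the spaces $\mathcal F(Q,d)$ over all these cubes. Then
$$\frac{\dim\mathcal F}n\le\frac1n\sum_z\Bigl(\frac{16}{h(z)}\Bigr)^d=\frac{(2h_n)^{-d}}n=2^{-d}h_n^{2p}\le d^{-p}h_n^{2p}.$$

Put $q=2pd/d_0\ge2p$. By (A4), the moments $\mathbf E(1+|Z_j|)^{2p\gamma/d_0}$ are bounded by a constant. Independence therefore gives $\mathbf Eh(Z)^q\le(c_{14}h_n)^q$, and hence $\mathbf Eh(Z)^{2p}\le(c_{14}h_n)^{2p}$. If $c_{14}h_n\le1/2$, then also
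$$\mathbf P\{h(Z)>1\}\le(c_{14}h_n)^{2p}\,2^{-(q-2p)}\le c_{15}d^{-p}h_n^{2p}.$$
By Lemma 4,
$$\inf_{f\in\mathcal F}\|f-m\|_2^2\le16C^2d^{-p}\,\mathbf Eh(Z)^{2p}+L^2\,\mathbf P\{h(Z)>1\}\le c_{16}d^{-p}h_n^{2p}.$$
Lemma 1 completes the proof of (a). $\square$

### Proof of part (b)

For a twice continuously differentiable $\phi$ and an integer $r\ge1$ we use Lemma 3 with
$$w(x)=\bigotimes_{j=1}^d\bigl(\cos\phi(x_j),\ \sin\phi(x_j)\bigr)^{\otimes r},\qquad\langle w(x),w(z)\rangle=\prod_{j=1}^d\cos^r\bigl(\phi(x_j)-\phi(z_j)\bigr).$$
For $t_i\in[-1,1]$ we have $1-\prod_it_i\le\sum_i(1-t_i)$. Hence
$$\mathbf E(W(x)-W(z))^2\le r\sum_j(\phi(x_j)-\phi(z_j))^2.$$
The right-hand side is the variance of the increment of the process $\sqrt r\sum_j\zeta_j\phi(x_j)$, where the $\zeta_j$ are independent standard normal.

The Sudakov–Fernique inequality states that, of two centered Gaussian processes, the one with the smaller increment variances has the smaller expected supremum (Vershynin (2018), Theorem 7.2.11). For $\|z-x\|<a$,
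$$\sum_j\zeta_j(\phi(z_j)-\phi(x_j))\le a\Bigl(\sum_j\zeta_j^2\phi'(x_j)^2\Bigr)^{1/2}+\frac{a^2}2\|\phi''\|_\infty\max_j|\zeta_j|.$$
Using $\mathbf E\max_j|\zeta_j|\le\sqrt{2\log(2d)}$ and the symmetry of $W$, we conclude for every $\nu$ and $X\sim\nu^d$ that
$$\mathbf E\,\mathrm{osc}_aW(X)\le2\sqrt r\,S(\phi,a),\qquad S(\phi,a):=a\Bigl(d\int\phi'^2d\nu\Bigr)^{1/2}+a^2\|\phi''\|_\infty\sqrt{\log(2d)}.\tag{16}$$

**Lemma 5** *Let $\nu$ be arbitrary, and let $\phi:\mathbb R\to[0,1]$ be twice continuously differentiable with $v=\mathrm{Var}_\nu(\phi)>0$. If $0<a\le1$, $S(\phi,a)\le\eta/2$ and*
$$\log n\le\lfloor dv/2\rfloor\log\frac1{2v},$$
*then $R_n(\nu^d)\ge c_9a^{2p}$.*

**Proof.** Take $r=1$. The second moment matrix of $(\cos\phi,\sin\phi)$ under $\nu$ has eigenvalues $\rho\le1/2$ and $1-\rho$. Its determinant is
$$\rho(1-\rho)=\frac12\iint\sin^2(\phi(x)-\phi(z))\,\nu(dx)\nu(dz)\in[v/2,\,v].$$
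Thus $v/2\le\rho\le2v\le1/2$. The eigenvalues in Lemma 3 are $\rho^i(1-\rho)^{d-i}$, with multiplicity $\binom di$. A binomial variable with parameters $d$ and $\rho$ is at least $\lfloor d\rho\rfloor$ with probability at least $1/2$ (Kaas and Buhrman (1980)). The corresponding eigenvalues are at most $(2v)^{\lfloor dv/2\rfloor}\le1/n$. By (16), Lemma 3 applies with $N=n$. $\square$

Now let $\nu$ have a density $\varphi$ as in (b).

*First bound.* Take $\phi(x)=x$ and $a=\eta/(2\sqrt{rd})$. Then (16) gives $\mathbf E\,\mathrm{osc}_aW(X)\le\eta$. Since $\sum_{l\in\mathbb Z}\varphi(y+l\pi)$ is bounded in $y$,
$$\sup_x\int|\cos(x-y)|^r\varphi(y)\,dy\le c_{17}/\sqrt r$$
for some $c_{17}\ge1$. The nonzero $\lambda_i$ are the eigenvalues of the integral operator with kernel $\langle w(x),w(z)\rangle$ on $L_2(\nu^d)$. They are therefore at most $(c_{17}/\sqrt r)^d$. For $r=\lceil c_{17}^2h_n^{-2}\rceil$, Lemma 3 applies with $N=h_n^{-d}=nh_n^{2p}$ and yields
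$$R_n(\nu^d)\ge c_{18}\,d^{-p}h_n^{2p}.\tag{17}$$

*Second bound.* Put $\bar k=\max\{k,d^{2/(2+\beta)}\}$, so that $\psi_{n,d}=(d^{2/\beta}\bar k^{-1-2/\beta})^ph_n^{2p}$. Let $\Theta>1$ be a large constant. If $\bar k\ge d/\Theta^2$, then (17) proves the assertion.

Otherwise $k<d$, so $\log n=\ell(k)$. Set
$$s=\Theta\bar k\in[\Theta,\,d/\Theta],\qquad t=(d/s)^{1/\beta}\ge1,\qquad\phi(x)=\chi(x/t)^2.$$
The function $\phi$ vanishes for $|x|\le t/2$ and equals one for $|x|\ge t$. Hence
$$\nu\{|x|\le1/2\}\,\nu\{|x|\ge t\}\le v\le\nu\{|x|>t/2\}.$$
With constants which do not depend on $\Theta$, we get
$$c_{19}\frac sd\le v\le c_{20}\frac sd,\qquad S(\phi,a)\le c_{21}\Bigl(\frac{a\sqrt s}t+\frac{a^2\sqrt{\log(2d)}}{t^2}\Bigr).$$
Because $s\ge d^{2/(2+\beta)}$, we have $t\le\sqrt s$, and $\sqrt{\log(2d)}/s$ is bounded. So $a=c_{22}\,t/\sqrt s$ satisfies $a\le1$ and $S(\phi,a)\le\eta/2$ if $c_{22}$ is small. For $\Theta$ sufficiently large, (13) gives
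$$\lfloor dv/2\rfloor\log\frac1{2v}\ge\frac{c_{19}}8\,\ell(s)\ge\frac{c_{19}\,\Theta}{8\log(e\Theta)}\,\ell(\bar k)\ge\log n.$$
By Lemma 5,
$$R_n(\nu^d)\ge c_9\,c_{22}^{2p}\bigl(d^{2/\beta}s^{-1-2/\beta}\bigr)^p\ge c_6\,\psi_{n,d}.\qquad\square$$

## 6 Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Let $\varepsilon_0=\min\{1/2,\ c_2,\ c_9/2\}$.

For the upper bound we may assume $C_P(\nu)<\infty$. Apply the Poincaré inequality to $t\tanh(x/t)$ and let $t\to\infty$. This shows that $\nu$ has a finite variance, so (A4) holds with $\beta=2$ and some $M$. The functions in Definition 1 are bounded and have Lipschitz derivatives, so their derivatives are bounded. Hence $V_{\nu^d}(a)\le C_P(\nu)/a^2$ for all $d$.

Choose $a$ by $c_2a^{2p}=\varepsilon$. In (11) we have $J=O(d)$ as $d\to\infty$. Thus (5) and (11) give
$$\limsup_{d\to\infty}\frac{\log n(\varepsilon,\nu^d)}{\log d}\le16\bigl\lceil32b^2(C_P(\nu)a^{-2}+1)+4\log(1/a)\bigr\rceil,$$
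which is the asserted upper bound.

For the lower bound we may assume $C_P(\nu)>0$. Let $0<\Lambda<C_P(\nu)$. There is a bounded $u$ with a bounded continuous derivative such that $\mathrm{Var}_\nu(u)>\Lambda\int u'^2d\nu$. By mollification, dominated convergence and an affine change of the values, we may assume that $0\le u\le1$ and that $u''$ is bounded and continuous.

Choose $a$ by $c_9a^{2p}=2\varepsilon$, and put
$$v=\frac{\Lambda\eta^2}{16a^2d},\qquad\phi=u\cdot\sqrt{v/\mathrm{Var}_\nu(u)}.$$
For large $d$, the function $\phi$ takes values in $[0,1]$, has variance $v$, and satisfies
$$S(\phi,a)\le\frac\eta4+O\Bigl(\sqrt{\log(2d)/d}\Bigr)\le\frac\eta2.$$
By Lemma 5, $n(\varepsilon,\nu^d)>(2v)^{-\lfloor dv/2\rfloor}$. Therefore
$$\liminf_{d\to\infty}\frac{\log n(\varepsilon,\nu^d)}{\log d}\ge\frac{\Lambda\eta^2}{32a^2}-1.$$
Now let $\Lambda\uparrow C_P(\nu)$. $\square$

**Proof of Theorem 5.** Put $\phi=\frac12\tanh$, $v=\mathrm{Var}_\nu(\phi)>0$ and $\delta=\min\{L,C/2\}$. Let $U$ be uniform on $[0,2\pi]$, and let $s_1,\dots,s_d$ be random signs, all independent. Take $Y=m(X)$ with
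$$m(x)=\delta\cos\Bigl(U+d^{-1/2}\sum_js_j\phi(x_j)\Bigr).$$
Since $|m(x)-m(z)|\le\delta\min\{2,\|x-z\|\}$, conditions (A1)–(A3) hold. Let $\mathbf E'$ denote expectation over $U$ and the signs. Then $\mathbf E'\{m(x)m(z)\}=\delta^2\kappa(x,z)/2$, where
$$0\le\kappa(x,z)=\prod_j\cos\frac{\phi(x_j)-\phi(z_j)}{\sqrt d}\le\exp\Bigl(-\frac1{2d}\sum_j(\phi(x_j)-\phi(z_j))^2\Bigr).$$
The weights do not depend on $m$. So the Cauchy–Schwarz inequality gives
$$\mathbf E'(m(x)-m_n(x))^2\ge\frac{\bigl(\mathbf E'\{(m(x)-m_n(x))m(x)\}\bigr)^2}{\mathbf E'm(x)^2}\ge\frac{\delta^2}2\Bigl(1-\max_{i\le n}\kappa(x,X_i)\Bigr)^2.$$
The variables $(\phi(X^{(j)})-\phi(X_i^{(j)}))^2$, $j=1,\dots,d$, are independent, lie in $[0,1]$ and have mean $2v$. By Hoeffding's inequality, $\mathbf P\{\kappa(X,X_i)>e^{-v/2}\}\le e^{-2v^2d}$. The expected $L_2$ error, averaged over $m$, is therefore at least
$$\frac{\delta^2}2\bigl(1-e^{-v/2}\bigr)^2\bigl(1-ne^{-2v^2d}\bigr).\qquad\square$$
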